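# Sharp convergence conditions for the ADMM splitting in Mumford–Shah regularization of inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hohm, Storath and Weinmann treat discrete Mumford–Shah problems by an ADMM scheme with two coupling sequences $\mu_k$ and $\nu_k$. They proved convergence for $\nu_k=0$ and $\sum_k\mu_k^{-1/2}<\infty$, without characterizing the limit, and left general $\nu_k$ open. We study arbitrary nondecreasing couplings with $\mu_k\to\infty$, for scalar images and variation exponents $q\ge1$. For linear imaging operators and $\ell^p$ data terms with $1\le p\le2$, we prove that the iteration always converges. No growth rate, injectivity, or boundedness of the iterates is assumed. The limit is a critical point for all such problems if and only if $\sum_k(\mu_k+\nu_k)^{-1}=\infty$. For $1\le p\le2$, the iteration converges for all nonlinear Lipschitz operators if and only if this sum is finite. When $\nu_k=0$, these statements hold for all $p\ge1$. Finally, for each $p>2$, we construct a nonlinear example with unbounded iterates which satisfies every hypothesis of the original theorem except $\nu_k=0$.

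Keywords: Mumford–Shah functional, inverse problem, multi-block ADMM, convergence, critical point, subgradient method

## 1. Introduction

Reconstructing an image from indirect measurements requires regularization, and the regularizer should not smooth out edges. The model of Mumford and Shah [15] achieves this by exempting a discontinuity set from the smoothness penalty. Its finite difference version, which goes back to Blake and Zisserman [2] and Chambolle [4], asks to minimize

$$F(u)=\sum_{s=1}^S R_s(u)+D(u),\qquad R_s(u)=\omega_s\sum_{i,j}\min\big(\gamma,\alpha|(\nabla_{a_s}u)_{ij}|^q\big),\tag{1}$$

over $u\in X=\mathbb R^{m\times n}$. Here $S\ge2$, $q\ge1$, $\alpha,\gamma>0$, $\omega_s\ge0$, and $\nabla_{a_s}$ is the finite difference in direction $a_s$. The data term is $D(u)=d'(H(u),f)^p$ with $p\ge1$, where $H$ is a Lipschitz map from $X$ into a space with metric $d'$.

Hohm, Storath and Weinmann [11] approach (1) by the alternating direction method of multipliers (ADMM). They use one copy $u_s$ of the image for each direction and one copy $v$ for the data term. A parameter $\mu_k$ ties each $u_s$ to $v$, and a parameter $\nu_k$ ties the $u_s$ to each other. Their convergence result [11, theorem 2.4] states that all copies have a common limit if $\mu_k$ increases, $\sum_k\mu_k^{-1/2}<\infty$, and $\nu_k=0$. Their implementation uses $\nu_k=2\mu_k/(S-1)$, and they pose general $\nu_k$ as an open problem. The theorem does not relate the limit to $F$.

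The argument of [11] comes from work on the Potts model by Storath *et al* [18, 19] and Cai *et al* [3]. Chan *et al* [5] use a similar one for plug-and-play ADMM. It relies on couplings that grow fast enough to make the steps summable. General ADMM theory does not fill the gap. With three or more blocks, the method may diverge even on convex problems, as Chen *et al* [6] showed. The nonconvex theory of Wang *et al* [20] requires a smooth last block and a range condition on the constraints, which fails here. Lin *et al* [14] recently treated large fixed penalties under a subtransversality condition. Convergence results for other Mumford–Shah and Potts algorithms are due to Fornasier and Ward [9], Foare *et al* [8], and Kiefer *et al* [12].

In this paper, we analyze the unmodified scheme of [11] for all nondecreasing couplings with $\mu_k\to\infty$. Suppose that $p\le2$ or that $\nu_k\equiv0$. We obtain the following.

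(i) For linear $H$ and $D(u)=\|Hu-f\|_p^p$, the iteration converges, however slowly or irregularly the couplings grow. If $\sum_k(\mu_k+\nu_k)^{-1}=\infty$, the limit is a critical point of (1). It is then a local minimizer, unless one of its differences lies exactly on the truncation threshold (theorem 2.6).

(ii) For general Lipschitz $H$, the iteration converges if $\sum_k(\mu_k+\nu_k)^{-1}<\infty$ (theorem 2.4). This contains the convergence theorem of [11].

Both conditions on the sum are necessary for the respective guarantees (proposition 3.1). Moreover, for $p>2$ and nonzero $\nu_k$, statement (ii) can fail even when $\sum_k\mu_k^{-1/2}<\infty$ (theorem 3.2). Thus the theorem of [11] extends to all nondecreasing $\nu_k$ precisely when $p\le2$.

Our proof shows that a weighted average of the copies performs a perturbed subgradient iteration, while their disagreement is damped. Such decompositions are standard in distributed optimization [16]. The point here is that the damping is uniform in the couplings. To identify cluster points, we adapt the differential inclusion method of Benaïm *et al* [1] and Davis *et al* [7]. That method assumes bounded iterates and does not yield their convergence, which can indeed fail [17]. Lai and Song [13] proved convergence of bounded subgradient sequences with steps of order $1/k$ for a class that includes the locally Lipschitz semialgebraic functions. For the more special structure of (1), we allow all vanishing non-summable steps and do not assume boundedness.

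Section 2 contains the convergence analysis, and section 3 the counterexamples.

## 2. Convergence of the splitting scheme for the Mumford–Shah problem

After recalling the iteration (section 2.1), we separate it into average and disagreement (section 2.2). Nonlinear operators are treated in section 2.3. Section 2.4 provides a result on subgradient sequences, which we apply to linear operators in section 2.5.

### 2.1. The ADMM iteration

All unmarked norms are Euclidean. Let $\delta_k=\mu_k+(S-1)\nu_k$. The iteration [11, equation (16)] reads, for $k\ge0$,

$$\begin{aligned}
u_s^{k+1}&\in\arg\min_u\ R_s(u)+\tfrac{\delta_k}2\|u-w_s^k\|^2,&&s=1,\dots,S,\\
v^{k+1}&\in\arg\min_v\ D(v)+\tfrac{S\mu_k}2\|v-z^k\|^2,\\
\lambda_s^{k+1}&=\lambda_s^k+\mu_k(v^{k+1}-u_s^{k+1}),&&s=1,\dots,S,\\
\varrho_{r,t}^{k+1}&=\varrho_{r,t}^k+\nu_k(u_r^{k+1}-u_t^{k+1}),&&1\le r<t\le S.
\end{aligned}\tag{2}$$

With $P_s^k=\lambda_s^k+\sum_{r<s}\varrho^k_{r,s}-\sum_{t>s}\varrho^k_{s,t}$, the centers are

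$$w_s^k=\frac1{\delta_k}\Big(\mu_kv^k+P_s^k+\nu_k\sum_{r<s}u_r^{k+1}+\nu_k\sum_{t>s}u_t^k\Big),\qquad z^k=\frac1S\sum_s\Big(u_s^{k+1}-\frac{\lambda_s^k}{\mu_k}\Big).$$

A *run* is a sequence satisfying (2), with any initial values and any choice among the minimizers. Throughout, we assume

$$0<\mu_0\le\mu_1\le\cdots,\qquad\mu_k\to\infty,\qquad0\le\nu_0\le\nu_1\le\cdots.\tag{3}$$

As in [11], a run *converges* to $u^*$ if $v^k\to u^*$ and, for all $s$, $u_s^k\to u^*$ and $\lambda_s^k/\mu_k\to0$.

We describe the minimization steps by the vectors

$$g_s^{k+1}=\delta_k(w_s^k-u_s^{k+1}),\qquad h^{k+1}=S\mu_k(z^k-v^{k+1}),$$

and we set $g^k=\sum_sg_s^k$ and $h^0=-\sum_s\lambda_s^0$. Minimality of $u_s^{k+1}$ means that

$$R_s(u)\ge R_s(u_s^{k+1})+\langle g_s^{k+1},u-u_s^{k+1}\rangle-\tfrac{\delta_k}2\|u-u_s^{k+1}\|^2\quad\text{for all }u.\tag{4}$$

Since $q\ge1$, the $R_s$ have a common Lipschitz constant $G$, and (4) gives $\|g_s^k\|\le G$. Let $K$ be the Lipschitz constant of $H$. The analogue of (4) for $D$ gives

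$$\|h^k\|\le pK\,d'(H(v^k),f)^{p-1},\qquad k\ge1.\tag{5}$$

### 2.2. Average and disagreement of the split variables

For $u=(u_1,\dots,u_S)$, let $\bar u$ be the mean of the entries, and let $\Pi u=(u_s-\bar u)_s$. Let $N$ be the summation matrix, $(Nu)_s=\sum_{r\le s}u_r$. Matrices of size $S\times S$ act on $X^S$ pixelwise, which preserves their operator norms. The following estimate controls the sequential update of the $u_s$.

**Lemma 2.1.** *For $0\le\theta\le1/S$, consider $B_\theta=\Pi(I-\theta N)^{-1}-I$ on the space $Z\subset\mathbb R^S$ of vectors with mean zero. Then $\kappa:=\max_\theta\|B_\theta\|<1/3$.*

**Proof.** By continuity, it suffices to treat a fixed $\theta$. Let $0\ne\xi\in Z$, and write $(I-\theta N)^{-1}\xi=w+a\mathbf 1$ with $w\in Z$. The vector $t=(s-\frac{S+1}2)_s$ satisfies

$$N\mathbf 1=t+\tfrac{S+1}2\mathbf 1,\qquad N^T\mathbf 1=-t+\tfrac{S+1}2\mathbf 1,\qquad\|t\|^2=\tfrac{S(S^2-1)}{12}.$$

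Summing the entries of $\xi=(I-\theta N)(w+a\mathbf 1)$ gives $Sa(1-\theta\frac{S+1}2)=-\theta\langle t,w\rangle$. Applying $\Pi$ then gives $\xi=w-Ew$, where

$$E=\theta\,\Pi N-\ell(\theta)\frac{tt^T}{\|t\|^2},\qquad\ell(\theta)=\frac{\theta^2(S^2-1)}{12-6\theta(S+1)}.$$

Hence $B_\theta\xi=Ew$, and we need $3\|Ew\|<\|w-Ew\|$. After normalizing to $\|w\|=1$, this is

$$8\|Ew\|^2+2\langle w,Ew\rangle<1.\tag{6}$$

On $Z$, the map $\Pi N$ inverts the cyclic backward difference. It is therefore normal, with eigenvalues $(1-\mathrm e^{2\pi\mathrm ij/S})^{-1}=\frac12+\frac{\mathrm i}2\cot\frac{\pi j}S$ for $1\le j<S$. So the skew-symmetric part of $E$ has norm at most $\frac1{2S}\cot\frac\pi S<\frac16$. For $S=3$, this bound is below $\frac1{10}$.

Every eigenvalue of the symmetric part of $E$ equals $\theta/2$ or $\theta/2-\ell(\theta)$. The latter is concave in $\theta$, with values $0$ and $-\frac{S-2}{6S}$ at the endpoints. Thus these eigenvalues lie in $[-\frac{S-2}{6S},\frac1{2S}]$. We obtain $2\langle w,Ew\rangle\le1/S$ and

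$$\|E\|\le\tfrac4{15}\quad(S=3),\qquad\|E\|\le\tfrac7{24}\quad(S=4),\qquad\|E\|\le\tfrac13\big(1-\tfrac1S\big)\quad(S\ge5).$$

In each case (6) follows. For $S=2$, the map $E$ is the scalar $\theta(1-2\theta)/(2-3\theta)\in[0,\frac19]$, and (6) holds as well. □

We now introduce

$$\sigma_k=\mu_k+S\nu_k,\qquad W_k=S\mu_k+\tfrac{S(S-1)}2\nu_k,\qquad\beta_k=\frac{S\mu_k}{W_k},\qquad\chi_k=\frac{\sigma_{k-1}}{\sigma_k},$$

with $\sigma_{-2}=\sigma_{-1}=\sigma_0$. Both $\sigma_k$ and $W_k$ are comparable to $\mu_k+\nu_k$, and $\beta_k,\chi_k\in(0,1]$. The relevant average is the convex combination

$$c^k=\beta_kv^k+(1-\beta_k)\tilde u^k,\qquad\tilde u^k=\frac2{S(S-1)}\sum_s(s-1)u_s^k.$$

The disagreement is described by

$$\zeta^k=v^k-\bar u^k,\qquad y^k=\Pi u^k,\qquad x^k=\Pi P^{k+1}/\sigma_k.$$

Here $x^k$ is defined for $k\ge-1$, and we put $x^{-2}=y^0+x^{-1}$.

The next two lemmas do not use the minimality of $v^{k+1}$. They hold for any choice of $v^{k+1}$, with $h^{k+1}$ defined as above. This will matter in section 3.

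**Lemma 2.2.** *For $k\ge0$, we have $\sum_s\lambda_s^k=-h^k$ and*

$$\zeta^{k+1}=\frac{h^k-h^{k+1}}{S\mu_k},\qquad y^{k+1}=\chi_kx^{k-1}-x^k,\tag{7}$$

$$c^{k+1}=c^k-\frac{h^{k+1}+g^{k+1}}{W_k}+\varepsilon^k,\qquad\varepsilon^k=(\beta_{k+1}-\beta_k)(v^{k+1}-\tilde u^{k+1}).\tag{8}$$

*Put $\varphi_s^k=(\mu_k\zeta^k-h^k/S-g_s^{k+1})/\sigma_k$. There are $\vartheta\in(0,1)$ and $C_S$, depending only on $S$, such that*

$$\|x^k\|\le\vartheta^k\big(\|x^{-1}\|+\|x^{-2}\|\big)+C_S\sum_{j=0}^k\vartheta^{k-j}\|\varphi^j\|.\tag{9}$$

**Proof.** Summing the updates of the $\lambda_s$ gives

$$\sum_s\lambda_s^{k+1}=\sum_s\lambda_s^k+S\mu_k\zeta^{k+1}=S\mu_k(v^{k+1}-z^k)=-h^{k+1}.$$

The multiplier updates also give $P_s^{k+1}=P_s^k+\mu_k\zeta^{k+1}-\sigma_ky_s^{k+1}$. These two relations prove (7). The formula for $y^{k+1}$ extends to $k=-1$ by the choice of $x^{-2}$.

Let $\Delta=u^{k+1}-u^k$. The equation $\delta_ku_s^{k+1}+g_s^{k+1}=\delta_kw_s^k$ can be rearranged as

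$$\sigma_k\Delta_s-\nu_k\sum_{r\le s}\Delta_r=P_s^k+\mu_k\zeta^k-\sigma_ky_s^k-g_s^{k+1}.\tag{10}$$

We sum over $s$ and use $\sum_sP_s^k=-h^k$ to get

$$\sum_s\big(\mu_k+(s-1)\nu_k\big)\Delta_s=-h^k+S\mu_k\zeta^k-g^{k+1}.$$

Adding $S\mu_k(\zeta^{k+1}-\zeta^k)$ to both sides and using (7) yields

$$S\mu_k(v^{k+1}-v^k)+(W_k-S\mu_k)(\tilde u^{k+1}-\tilde u^k)=-h^{k+1}-g^{k+1}.$$

This is (8).

With $\theta=\nu_k/\sigma_k\in[0,1/S]$, equation (10) reads $(I-\theta N)\Delta=\chi_kx^{k-1}-y^k+\varphi^k$. Since $y^{k+1}=y^k+\Pi\Delta$, it follows that

$$y^{k+1}=\chi_kx^{k-1}+B_\theta(\chi_kx^{k-1}-y^k)+\Pi(I-\theta N)^{-1}\varphi^k.$$

Eliminating $y^k$ and $y^{k+1}$ by (7), we arrive at

$$x^k=-B_\theta\big((1+\chi_k)x^{k-1}-\chi_{k-1}x^{k-2}\big)-\Pi(I-\theta N)^{-1}\varphi^k.$$

Hence $\|x^k\|\le\kappa(2\|x^{k-1}\|+\|x^{k-2}\|)+C_S\|\varphi^k\|$. By lemma 2.1, we can choose $\vartheta<1$ with $\kappa(2+1/\vartheta)\le\vartheta$. Then (9) follows by induction. □

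Next we turn these identities into estimates in terms of $M_k=1+\max_{j\le k}\|h^j\|$.

**Lemma 2.3.** *There are a null sequence $(o_k)$ and a summable sequence $(\eta_k)$ with*

$$\|v^k-c^k\|+\max_s\|u_s^k-c^k\|\le o_kM_k,\qquad\|\varepsilon^k\|\le\eta_kM_{k+1}.\tag{11}$$

*They depend only on $S$, $G$, the couplings and the initial values. If $(M_k)$ is bounded, then $\lambda_s^k/\mu_k\to0$ for all $s$.*

**Proof.** In this proof, the constant $C$ and the nonnegative summable sequence $(\eta_k)$ may change from line to line. By (3), the increments of $1/\mu_k$, $1/\sigma_k$ and $1/W_k$ are absolutely summable.

For $k\ge1$, (7) gives $\|\zeta^k\|\le M_k/\mu_{k-1}$. Moreover,

$$\frac{\mu_k}{\sigma_k\mu_{k-1}}\le\frac1{\sigma_k}+\Big(\frac1{\mu_{k-1}}-\frac1{\mu_k}\Big).$$

Therefore $\|\varphi^k\|\le M_k(C/\sigma_k+\eta_k)$. We insert this in (9). Convolution with $(\vartheta^k)$ preserves summability, and

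$$\sum_k\sum_{j\le k}\vartheta^{k-j}\Big(\frac1{\sigma_j}-\frac1{\sigma_k}\Big)\le\frac1{\sigma_0}\sum_{l\ge1}l\vartheta^l<\infty.$$

Together with (7), this shows

$$\|x^k\|\le M_k\Big(\frac C{\sigma_k}+\eta_k\Big),\qquad\|y^k\|+\|\zeta^k\|\le M_k\Big(\frac C{\mu_k}+\eta_k\Big).\tag{12}$$

The first estimate in (11) follows because $c^k$ is a convex combination of $v^k$ and the $u_s^k$. The second follows from (12), from $|\beta_{k+1}-\beta_k|\le1$, and from

$$\frac{|\beta_{k+1}-\beta_k|}{\mu_{k+1}}\le\Big(\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big)+S\Big(\frac1{W_k}-\frac1{W_{k+1}}\Big).$$

Now let $(M_k)$ be bounded. Then the mean $-h^k/S$ of the $\lambda_s^k$ is bounded, and $x^k\to0$. We have $\Pi\lambda^{k+1}=\Pi\lambda^0-\sum_{j\le k}\mu_jy^{j+1}$. Inserting (7) and summing by parts gives

$$\frac{\|\Pi\lambda^{k+1}\|}{\mu_k}\le\frac C{\mu_k}+\|x^k\|+\sum_{j=1}^k\frac{\mu_j-\mu_{j-1}}{\mu_k}\|x^{j-1}\|+\sum_{j=1}^k\frac{\mu_j}{\mu_k}(1-\chi_j)\|x^{j-1}\|.$$

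The first sum tends to zero since $x^j\to0$ and $\mu_k\to\infty$. By (12) and the identity $(1-\chi_j)/\sigma_{j-1}=1/\sigma_{j-1}-1/\sigma_j$, the numbers $(1-\chi_j)\|x^{j-1}\|$ are summable. So the second sum tends to zero by dominated convergence. As $\mu_{k+1}\ge\mu_k$, the claim follows. □

In particular, a run converges as soon as $(M_k)$ is bounded and $(c^k)$ converges.

### 2.3. Convergence for nonlinear imaging operators

We first treat the data terms of [11, theorem 2.4].

**Theorem 2.4.** *Let $D(u)=d'(H(u),f)^p$ with $H$ Lipschitz continuous and $p\ge1$. Let the couplings satisfy (3) and $\sum_k(\mu_k+\nu_k)^{-1}<\infty$. Assume that $p\le2$ or that $\nu_k\equiv0$. Then every run of (2) converges.*

**Proof.** Since $\sum_k1/W_k<\infty$, (8) and (11) provide a summable sequence $(\eta_k')$ with

$$\|c^{k+1}-c^k\|\le\eta_k'M_{k+1}.\tag{13}$$

It thus suffices to bound $M_k$.

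Let $p\le2$, and put $\Gamma_k=1+\max_{j\le k}\|c^j\|$. By (5) and (11), $\|h^k\|\le C(\Gamma_k+o_kM_k)$. Choose $k_0$ such that $Co_k\le\frac12$ for $k\ge k_0$. Then $M_k\le M_{k_0}+C\Gamma_k+\frac12M_k$, so $M_k\le C'\Gamma_k$ for all $k$. Now (13) gives $(1-C'\eta_k')\Gamma_{k+1}\le\Gamma_k$. Hence $\Gamma_k$ and $M_k$ are bounded.

Let $\nu_k\equiv0$. Then $c^k=v^k$, and (8) says that $z^k=v^k-g^{k+1}/(S\mu_k)$. Since $D(v^{k+1})\le D(z^k)$, we get, as in [11],

$$d'(H(v^{k+1}),f)\le d'(H(v^k),f)+KG/\mu_k.$$

So the residuals are bounded, and (5) bounds $M_k$. □

For $p\le2$, this covers both parameter choices recommended in [11], namely $\mu_k=10^{-6}k^{2.01}$ and $\mu_k=10^{-6}2^k$ for $k\ge1$, with $\nu_k=2\mu_k/(S-1)$.

### 2.4. Convergence of perturbed subgradient sequences

When $\sum_k1/W_k=\infty$, the steps in (8) need not be summable, and we have to use the structure of $F$.

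We call a Lipschitz function $\psi:\mathbb R\to[0,\infty)$ *admissible* if there is a finite set of breakpoints such that:

- on each complementary open interval, $\psi$ is $C^1$ and either affine or strictly convex;
- on the unbounded intervals, $\psi$ is affine.

We write $\partial\psi(t)$ for the closed interval between the two one-sided derivatives at $t$. For finitely many admissible $\psi_i$ and vectors $b_i\in X$, $i\in\mathcal I$, we consider

$$\Psi(u)=\sum_{i\in\mathcal I}\psi_i(\langle b_i,u\rangle).$$

A point $u$ is *critical* if

$$0\in\sum_{i\in\mathcal I}\partial\psi_i(\langle b_i,u\rangle)\,b_i.\tag{14}$$

This is Clarke's condition with the subdifferential taken term by term. The function $\Psi$ need not be coercive, and its critical points need not be isolated.

**Proposition 2.5.** *Let $\tau_k>0$ satisfy $\tau_k\to0$ and $\sum_k\tau_k=\infty$, and let $\sum_k\|\varepsilon^k\|<\infty$. Suppose that*

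$$c^{k+1}=c^k-\tau_k\sum_i\xi_i^kb_i+\varepsilon^k,\qquad\xi_i^k\in\partial\psi_i(t_i^k),\qquad t_i^k-\langle b_i,c^k\rangle\to0.$$

*Then $(c^k)$ converges to a critical point.*

**Proof.** Since $(c^k)$ is not known to be bounded, we compactify. Let $t(u)=(\langle b_i,u\rangle)_i$, and let $\mathcal T$ be the closure of $t(X)$ in $[-\infty,\infty]^{\mathcal I}$. Linear subspaces are closed, so the finite coordinates of any $t\in\mathcal T$ agree with those of some $t(u)$. We call such a $u$ a representative of $t$.

Each $\psi_i$ extends continuously to $[-\infty,\infty]$ with values in $[0,\infty]$. We let $\partial\psi_i(\pm\infty)$ consist of the slope on the corresponding unbounded interval. A point $t\in\mathcal T$ has the value $\sum_i\psi_i(t_i)$. It is called critical if $\sum_i\xi_ib_i=0$ for some $\xi_i\in\partial\psi_i(t_i)$.

The *pieces* of $\psi_i$ are its breakpoints, the points $\pm\infty$, and the open intervals between these. A *cell* is a product of pieces, one for each $i$.

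*Step 1: critical points in a cell.* Let $t=\lim_jt(u^j)$ be critical, with coefficients $\xi_i$. Then $\sum_i\xi_i\langle b_i,u^j\rangle=0$ for all $j$. The terms with finite $t_i$ stay bounded. As $\psi_i\ge0$, each term with infinite $t_i$ and $\xi_i\neq0$ tends to $+\infty$. Hence $\xi_i=0$ for all infinite coordinates, and the value of $t$ is finite.

Let $t'$ be a critical point in the same cell, with coefficients $\xi_i'$, and let $u,u'$ be representatives of $t,t'$. Let $\mathcal I_0$ be the set of indices whose piece is an open interval. Then

$$0=\Big\langle\sum_i(\xi_i-\xi_i')b_i,\,u-u'\Big\rangle=\sum_{i\in\mathcal I_0}\big(\psi_i'(t_i)-\psi_i'(t_i')\big)(t_i-t_i').$$

All terms are nonnegative, so

$$t_i=t_i'\quad\text{whenever the $i$th piece is strictly convex.}\tag{15}$$

The other open pieces are affine. The values of $t$ and $t'$ therefore differ by $\langle\sum_i\xi_ib_i,u-u'\rangle=0$. Thus there are only finitely many critical values.

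*Step 2: a test for criticality.* Let $T_k=\sum_{j<k}\tau_j$. For $r\ge0$, let $k[r]$ be the largest index $l$ with $T_l\le T_k+r$. Suppose that $k_j\to\infty$, that $t(c^{k_j})\to t$, and that for some $r_0>0$

$$\liminf_j\big(\Psi(c^{k_j[r_0]})-\Psi(c^{k_j})\big)\ge0.\tag{16}$$

We claim that $t$ is critical.

Along a subsequence, the bounded functions $r\mapsto\xi_i^{k_j[r]}$ converge weakly in $L^2(0,r_0)$ to functions $\xi_i$. Since $\tau_k\to0$ and the errors are summable,

$$c^{k_j[r]}-c^{k_j}\to a(r):=-\int_0^r\sum_i\xi_i(r')b_i\,\mathrm dr'\qquad\text{for }0\le r\le r_0.$$

By upper semicontinuity of $\partial\psi_i$, the lower and upper limits of $\xi_i^{k_j[r]}$ belong to the interval $\partial\psi_i(t_i+\langle b_i,a(r)\rangle)$. The weak limit lies between them almost everywhere. So $\xi_i(r)$ belongs to this interval for almost every $r$.

The derivative of the Lipschitz function $\langle b_i,a(\cdot)\rangle$ vanishes almost everywhere on each level set. In particular, this holds where $t_i+\langle b_i,a(r)\rangle$ is a breakpoint. The chain rule therefore gives

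$$\psi_i(\langle b_i,c^{k_j[r_0]}\rangle)-\psi_i(\langle b_i,c^{k_j}\rangle)\to\int_0^{r_0}\xi_i(r)\langle b_i,a'(r)\rangle\,\mathrm dr.$$

For infinite $t_i$, the same holds because $\psi_i$ is affine near $t_i$. Summing over $i$, the difference in (16) tends to $-\int_0^{r_0}\|a'\|^2$. Hence $a\equiv0$. For almost every $r$, we then have $\sum_i\xi_i(r)b_i=0$ and $\xi_i(r)\in\partial\psi_i(t_i)$. This proves the claim.

*Step 3: all cluster points of $t(c^k)$ are critical.* We first show that $\Psi(c^k)$ has a finite limit.

Suppose that $\liminf\Psi(c^k)<\ell<\ell'<\limsup\Psi(c^k)$. By step 1, we may assume that $\ell$ is not a critical value. There are indices $k_j<l_j$ with $k_j\to\infty$ such that

$$\Psi(c^{k_j})\le\ell<\Psi(c^k)\quad\text{for }k_j<k\le l_j,\qquad\Psi(c^{l_j})\ge\ell'.$$

For $l>k$ we have $|\Psi(c^l)-\Psi(c^k)|\le C(T_l-T_k)+C\sum_{j\ge k}\|\varepsilon^j\|$. Hence $\Psi(c^{k_j})\to\ell$, and $T_{l_j}-T_{k_j}\ge r_0$ for some $r_0>0$ and all large $j$. Step 2, applied to a subsequence, produces a critical point of value $\ell$. This is a contradiction.

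Suppose next that $\Psi(c^k)\to\infty$. Then infinitely many $k$ satisfy $\Psi(c^l)\ge\Psi(c^k)$ for all $l\ge k$. Step 2 produces a critical point of infinite value, contrary to step 1.

So $\Psi(c^k)$ converges. Then (16) holds along every subsequence, and all cluster points are critical.

*Step 4: convergence.* Choose a cluster point $t^*$ with the largest possible number of coordinates in open pieces. Choose open interval neighborhoods $U_i'$ of $t_i^*$ in $[-\infty,\infty]$ which contain no one-point piece other than possibly $t_i^*$. Let $U\subset\prod_iU_i'$ be a compact neighborhood of $t^*$.

If $t_i^*$ lies in an open piece, then so does the $i$th coordinate of every point of $U$. By maximality, every cluster point in $U$ therefore lies in the cell of $t^*$.

Let $J$ be the set of $i$ for which $t_i^*$ is a breakpoint or lies in a strictly convex piece. Let $V=\operatorname{span}\{b_i:i\in J\}$, with orthogonal projection $\Pi_V$, and let $\mathcal K=\{k:t(c^k)\in U\}$. By step 3 and (15), all cluster points in $U$ agree with $t^*$ on $J$. Hence

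$$\Pi_Vc^k\ \text{converges as }k\to\infty\text{ within }\mathcal K.\tag{17}$$

For $i\notin J$, the function $\psi_i$ has a constant slope $\xi_i^*$ on $U_i'$. So $\xi_i^k=\xi_i^*$ for large $k\in\mathcal K$. Criticality of $t^*$ gives $\sum_{i\notin J}\xi_i^*b_i\in V$. Consequently,

$$c^{k+1}-c^k-\varepsilon^k\in V\quad\text{for all large }k\in\mathcal K.\tag{18}$$

Let $\epsilon>0$. If $k$ is large enough and $k,\dots,l-1\in\mathcal K$, then (17) and (18) yield

$$\|c^l-c^k\|\le\|\Pi_V(c^{l-1}-c^k)\|+\sum_{j\ge k}\|\varepsilon^j\|+\|c^l-c^{l-1}\|\le\epsilon.$$

If $\epsilon$ is small and $k$ is chosen with $t(c^k)$ close enough to $t^*$, this bound forces $l\in\mathcal K$. By induction, it holds for all $l>k$. Thus $(c^k)$ is a Cauchy sequence, and its limit is critical by step 3. □

### 2.5. Convergence for linear imaging operators

Let $D(u)=\|Hu-f\|_p^p$ with a real matrix $H$. Positive factors and pixel weights can be absorbed in $H$ and $f$. Then $F$ is a sum of terms $\psi_i(\langle b_i,u\rangle)$ of two kinds:

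- $b_i$ is a row of $H$, and $\psi_i(t)=|t-f_i|^p$;
- $b_i$ is a row of some $\nabla_{a_s}$, and $\psi_i(t)=\omega_s\min(\gamma,\alpha|t|^q)$.

We define critical points of $F$ by (14). To interpret this, let $\gamma'=(\gamma/\alpha)^{1/q}$ be the truncation threshold. A point $u^*$ is critical if and only if it globally minimizes a convex functional

$$u\mapsto D(u)+\alpha\sum_s\omega_s\sum_{i,j}e_{s,ij}\,|(\nabla_{a_s}u)_{ij}|^q$$

whose weights $e_{s,ij}\in[0,1]$ equal $1$ where $|(\nabla_{a_s}u^*)_{ij}|<\gamma'$ and $0$ where $|(\nabla_{a_s}u^*)_{ij}|>\gamma'$. In this sense, $u^*$ is an optimal reconstruction for its own edge set.

We can now prove the main result.

**Theorem 2.6.** *Let $D(u)=\|Hu-f\|_p^p$ with $p\ge1$ and a linear, possibly non-injective, operator $H$. Let the couplings satisfy (3), and assume that $p\le2$ or that $\nu_k\equiv0$. Then every run of (2) converges.*

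*If $\sum_k(\mu_k+\nu_k)^{-1}=\infty$, then the limit $u^*$ is a critical point of (1). If, in addition, no entry of any $\nabla_{a_s}u^*$ has modulus $\gamma'$, then $u^*$ is a local minimizer of (1).*

**Proof.** By theorem 2.4, we may assume that $\sum_k1/W_k=\infty$.

We first bound $M_k$. For $p=1$, this is done by (5). Let $p>1$. Let $Q$ be the orthogonal projection onto $(\ker H)^\perp$, and put $\Gamma_k=1+\max_{j\le k}\|Qc^j\|$. For $k\ge1$, we have $h^k=\nabla D(v^k)=Qh^k$. There are constants $C,C_0>0$ with

$$\|\nabla D(v)\|\le C(1+\|Qv\|)^{p-1},\qquad D(v)\ge C_0\|Qv\|^p-C.\tag{19}$$

If $p\le2$, then $\|h^k\|\le C(\Gamma_k+o_kM_k)$. As in the proof of theorem 2.4, this implies $M_k\le C'\Gamma_k$. By (11),

$$\|v^k-c^k\|=o(\Gamma_k),\qquad\|\varepsilon^{k-1}\|\le C'\eta_{k-1}\Gamma_k.\tag{20}$$

If $\nu_k\equiv0$, both left-hand sides vanish, so (20) holds as well. In either case, $\|h^k\|=\mathcal O(\Gamma_k^{p-1})$.

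Suppose that $\Gamma_k\to\infty$, and consider the indices with $\Gamma_k>\Gamma_{k-1}$. For these, $\|Qc^k\|=\Gamma_k-1$ and $\|Qv^k\|=(1+o(1))\Gamma_k$. Convexity gives $\langle h^k,v^k\rangle\ge D(v^k)-D(0)$. Hence

$$\langle h^k+g^k,Qc^k\rangle\ge D(v^k)-D(0)-o(\Gamma_k^p)-SG\,\Gamma_k.$$

By (19) and $p>1$, the right-hand side is nonnegative for large such $k$. Pairing (8) at index $k-1$ with $Qc^k$, we obtain $\|Qc^k\|\le\|Qc^{k-1}\|+\|\varepsilon^{k-1}\|$. Therefore

$$\Gamma_k\le\Gamma_{k-1}+C'\eta_{k-1}\Gamma_k.$$

This inequality is trivial when $\Gamma_k=\Gamma_{k-1}$, so it holds for all large $k$. As $(\eta_k)$ is summable, it contradicts $\Gamma_k\to\infty$. Thus $\Gamma_k$, $Hv^k$ and $M_k$ are bounded.

Next we verify the hypotheses of proposition 2.5. The truncated potentials are admissible, and so is $|t-f_i|$. For $p>1$, choose a compact interval whose interior contains $f_i$ and the closure of $\{(Hv^k)_i:k\ge0\}$. Outside this interval, replace $|t-f_i|^p$ by its tangents at the endpoints. The result is admissible. It has the same derivative at all $(Hv^k)_i$ and at their cluster points.

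Let $\mathcal G$ be the compact convex set $\sum_i\partial\psi_i(\langle b_i,u_s^{k+1}\rangle)b_i$, where $i$ ranges over the terms of $R_s$. By (4), the directional derivatives of $R_s$ satisfy

$$\langle g_s^{k+1},a\rangle\le R_s'(u_s^{k+1};a)\le\max_{g\in\mathcal G}\langle g,a\rangle\quad\text{for all }a\in X.$$

By separation, $g_s^{k+1}\in\mathcal G$. The same argument applies to $h^{k+1}$ and the terms of $D$ at $v^{k+1}$.

So (8) has the form required in proposition 2.5, with $\tau_k=1/W_k$ and with $t_i^k$ equal to $\langle b_i,u_s^{k+1}\rangle$ or $\langle b_i,v^{k+1}\rangle$. Since $M_k$ is bounded, (8) and (11) show that the errors are summable, that $c^{k+1}-c^k\to0$, and that $t_i^k-\langle b_i,c^k\rangle\to0$. Hence $c^k$ converges to a critical point $u^*$ of $F$. By lemma 2.3, the run converges to $u^*$.

Finally, if no difference of $u^*$ has modulus $\gamma'$, then every term of $F$ is convex near $u^*$. In that case (14) implies local minimality. □

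For instance, if $p\le2$, the choice $\mu_k=\mu_0(k+1)$ and $\nu_k=2\mu_k/(S-1)$ always leads to a critical point.

## 3. Counterexamples and sharpness

We now examine the conditions on the growth of the couplings and on the exponent $p$.

### 3.1. Growth of the coupling parameters

The conditions on $\sum_k(\mu_k+\nu_k)^{-1}$ in theorems 2.4 and 2.6 cannot be relaxed for any pair of coupling sequences.

**Proposition 3.1.** *Fix $p\ge1$, the regularizers $R_s$, and couplings satisfying (3).*

*(a) If $\sum_k(\mu_k+\nu_k)^{-1}=\infty$, there is a smooth Lipschitz map $H:X\to\mathbb R$ such that no run for $D=|H|^p$ converges.*

*(b) If $\sum_k(\mu_k+\nu_k)^{-1}<\infty$, then for any initial values there are an invertible linear $H$ and data $f$ such that a run for $D(u)=\|Hu-f\|_p^p$ converges to a non-critical point.*

**Proof.** Let $\mathbf 1$ be the constant image with value one. Each $R_s$ is invariant under adding multiples of $\mathbf 1$, so (4) gives $\langle g^k,\mathbf 1\rangle=0$.

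(a) Take $H(u)=\log(1+\exp\langle u,\mathbf 1\rangle)$, and suppose that a run converges to $u^*$. Then $h^k\to\nabla D(u^*)$, which is a positive multiple of $\mathbf 1$. By lemma 2.3, $c^k\to u^*$ and the $\varepsilon^k$ are summable. But then (8) gives $\langle c^k,\mathbf 1\rangle\to-\infty$, a contradiction.

(b) Take $H=T^{-1}\mathrm{id}$ and $f=\mathbf 1$, with $T$ large. Define $\tilde D$ by replacing each term $|t/T-1|^p$ of $D$ outside $[-T/2,T/2]$ by its tangents. For large $T$, we have $\|\nabla\tilde D\|\le1$, so a run for $\tilde D$ satisfies $M_k\le2+\|h^0\|$.

By (8) and lemma 2.3, this run converges, and $\|v^k\|\le C$ with $C$ independent of $T$. For $T>2C$, the convex functions $D$ and $\tilde D$ agree near every $v^k$. The run is therefore also a run for $D$. Its limit satisfies $\langle\nabla D(u^*),\mathbf 1\rangle<0$, whereas all rows of the $\nabla_{a_s}$ are orthogonal to $\mathbf 1$. So (14) fails. □

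In particular, no coupling admitted by [11, theorem 2.4] guarantees a critical limit.

### 3.2. Divergence for exponents $p>2$

For $p>2$, the hypothesis $\nu_k=0$ cannot be dropped from [11, theorem 2.4].

**Theorem 3.2.** *Fix $p>2$, $S\ge2$, and the directions and parameters of the regularizers. For every sufficiently large $\Theta$, there are integers $k_0$ and $L$ with the following property. If $mn\ge L$ and*

$$\mu_k=(k+k_0)^3,\qquad\nu_k=\Theta\mu_k,$$

*then there is a $1$-Lipschitz map $H:X\to\mathbb R$ such that (2), with $D=|H|^p$ and zero initial values, has a run with $\|v^k\|\to\infty$.*

**Proof.** We first prescribe a divergent trajectory and then construct a data term that produces it.

The weight $\beta_k=\beta=(1+\frac{S-1}2\Theta)^{-1}$ is constant, and it is small for large $\Theta$. Note that $\mu_k/\sigma_k\le\beta$. Put $r=(1+\beta^2)^{1/2}$. Choose $k_0\ge1$ such that $\chi_k=\mu_{k-1}/\mu_k\ge1-\beta$ for all $k\ge1$, and choose $L$ such that $\sum_{i\ge L}r^{-i}\le\beta$. Let $mn\ge L$. Set $E_k=Ar^k$, where $A$ is so large that

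$$G\sum_k\mu_k^{-1}\le\beta A\qquad\text{and}\qquad E_{k+1}^{\,p-2}\ge6^pS\mu_k\quad\text{for all }k\ge0.\tag{21}$$

This is possible because $p>2$ and $\mu_k$ grows polynomially.

Fix $L$ orthonormal vectors in $X$. For $k\ge1$, let $e^k$ be $E_k$ times the one with index $k\bmod L$, and let $e^0=0$. Any $L$ consecutive $e^k$ are orthogonal, and $\sum_{i\le l-L}E_i\le\beta E_l$. Hence, for coefficients $|\xi_i|\le2$,

$$\Big\|\sum_{i=1}^l\xi_ie^i\Big\|\ge\Big(\sum_{i=1}^l\xi_i^2E_i^2\Big)^{1/2}-4\beta E_l.\tag{22}$$

*The trajectory.* Run (2) from zero initial values, with the $v$-step replaced by $v^{k+1}=z^k+e^{k+1}$. Then $h^{k+1}=-S\mu_ke^{k+1}$. In what follows, the constants in $\mathcal O(\cdot)$ depend only on $S$.

By (7), $\zeta^k=e^k-e^{k-1}+\mathcal O(\beta E_k)$ for $k\ge1$. Together with (21), this gives $\varphi^k=\mathcal O(\beta E_k)$. By (9) and (7), $y^k=\mathcal O(\beta E_k)$, and so $\bar u^k-c^k=\mathcal O(\beta E_k)$. Since $\varepsilon^k=0$, (8) and (21) give $c^k=\beta\sum_{i\le k}e^i+\mathcal O(\beta A)$. Using $v^j=\bar u^j+\zeta^j$ and $z^k=\bar u^{k+1}-\chi_ke^k$, we obtain

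$$v^j=\beta\sum_{i\le j}e^i+e^j-e^{j-1}+\mathcal O(\beta E_j),\qquad z^k=\beta\sum_{i\le k}e^i-e^k+\mathcal O(\beta E_k).\tag{23}$$

By (22), $\|v^j\|\ge(1-\mathcal O(\beta))E_j$. This tends to infinity if $\beta$ is small.

We claim that, for small $\beta$,

$$\|z^k-v^j\|\ge\tfrac43E_{k+1}\qquad\text{for all }k\ge0\text{ and }j\ge1\text{ with }j\ne k+1.\tag{24}$$

Up to an error $\mathcal O(\beta E_{\max(j,k)})$, (23) shows that $z^k-v^j$ equals

$$\begin{cases}-e^k+\beta\sum_{j<i<k}e^i-e^j+e^{j-1},&j<k,\\-2e^k+e^{k-1},&j=k,\\-e^j+e^{j-1}-\beta\sum_{k<i<j-1}e^i-e^k,&j\ge k+2.\end{cases}$$

We apply (22). Since $\beta^2E_i^2=E_{i+1}^2-E_i^2$, the sum of squares in the first case is at least

$$E_k^2+(E_k^2-E_{j+1}^2)+E_j^2\ge(2-\beta^2)E_k^2.$$

In the other two cases, it is at least $4E_k^2$ and $(1+r^{-2})E_j^2$, respectively. Thus $\|z^k-v^j\|\ge(\sqrt2-\mathcal O(\beta))E_{k+1}$, which proves (24).

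*The data term.* Define the nonnegative $1$-Lipschitz function

$$H(v)=\inf_{j\ge1}\big(\ell_j+\|v-v^j\|\big),\qquad\ell_j=(S\mu_{j-1}E_j)^{1/(p-1)}.$$

Fix $k$, and abbreviate $E=E_{k+1}$. The functional of the $v$-step is $\inf_j\Phi_j$, where

$$\Phi_j(v)=\big(\ell_j+\|v-v^j\|\big)^p+\tfrac{S\mu_k}2\|v-z^k\|^2.$$

The function $\Phi_{k+1}$ is strictly convex. At $v^{k+1}$, the subdifferential of its first term is the centered ball of radius $p\ell_{k+1}^{p-1}=pS\mu_kE$. The gradient of its second term there has norm $S\mu_kE$. So $v^{k+1}$ is its unique minimizer. By (21), $\ell_{k+1}\le E/6$, and hence

$$\Phi_{k+1}(v^{k+1})=S\mu_kE\big(\ell_{k+1}+\tfrac12E\big)\le\tfrac23S\mu_kE^2.$$

Now let $j\ne k+1$. If $\|v-v^j\|\ge E/6$, then (21) gives $\Phi_j(v)\ge(E/6)^p\ge S\mu_kE^2$. Otherwise, (24) gives $\|v-z^k\|\ge7E/6$, so $\Phi_j(v)\ge\frac{49}{72}S\mu_kE^2$.

Since $\frac{49}{72}>\frac23$, the point $v^{k+1}$ is the unique solution of the $v$-step. The prescribed trajectory is therefore a run of (2). □

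## 4. Conclusion and outlook

For nondecreasing couplings with $\mu_k\to\infty$ and for $1\le p\le2$, the scheme of [11] converges for every linear imaging operator with an $\ell^p$ data term. Divergence of $\sum_k(\mu_k+\nu_k)^{-1}$ is exactly what guarantees a critical limit for these problems. Finiteness of the same sum is exactly what guarantees convergence for all Lipschitz operators. For $p>2$, the pairwise coupling can destroy convergence.

Some questions remain. The example in theorem 3.2 uses a nonlinear operator and a large ratio $\nu_k/\mu_k$. For $p>2$, it settles neither the case of linear operators with nonzero $\nu_k$ nor the particular ratio $2/(S-1)$. We do not claim local minimality for limits with a difference exactly on the threshold. It would also be useful to extend theorem 2.6 to vector-valued images, and to adaptively chosen couplings that may stay bounded, as in [5, 10].
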